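# On the Low-SNR Capacity of the Wiener Phase-Noise Channel: Bursts and the Required Amplitude Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the capacity of the discrete-time Wiener phase-noise channel lies below the additive white Gaussian noise (AWGN) capacity at low signal-to-noise ratio (SNR), and over how many symbols the input amplitudes must be dependent. Only an average-power constraint is imposed. For SNR $P$ and innovation variance $\sigma^2$, the gap is determined up to absolute constant factors for all $P\le1$ and all $\sigma>0$. For small $\sigma$, there is a transition at $P\approx\sigma^{2/3}$, far below the known one at $P\approx\sigma^{-2}$. Well between the two, the gap is asymptotically $\sigma\sqrt{P/2}$ nats. Well below the lower one, randomly placed bursts asymptotically attain the gap within a factor $1.89$, and exactly when $\log(1/\sigma)=o(\log(1/P))$. In the wideband limit, where $P\to0$ with $\sigma^2/P$ fixed, the relative gap is asymptotically between $\frac12\sigma^{2/3}$ and $\frac34\sigma^{2/3}$. In this limit, inputs with independent and identically distributed (iid) amplitude blocks need a block length of order $\sigma^{-4/3}\log(1/\sigma)$ to reach that order, while any fixed block length leaves a relative gap of $(1+o(1))\log\log(1/P)/(2\log(1/P))$.

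## I. Introduction

Oscillator phase noise is usually regarded as a high-SNR impairment. However, a receiver must learn the carrier phase from the same signal that carries the data. When the signal is weak, this can consume a large fraction of the available rate.

Most capacity results for phase-noise channels concern strong signals. Lapidoth [1] found the high-SNR capacity under stationary phase noise, and Katz and Shamai [2] studied the optimal input of the memoryless channel. For Wiener phase noise, information rates were computed numerically in [3], and Barletta and Rini [4] determined the capacity to within a constant number of bits. Multisample receivers and their degrees of freedom were treated in [5], [6]. An additive constant, however, says little when the capacity itself is small.

The low-SNR regime is better understood for fading channels. Verdú [7] showed that flash signaling is needed to approach the wideband limit without channel knowledge. The second-order term for memoryless Rayleigh fading is studied in [8], [9]. For block fading, Zheng, Tse, and Médard [8] related this term to the coherence time, by balancing the cost of peaky signaling against the cost of learning the channel. Our lower bound uses the same balance. Sethuraman *et al.* [10] showed that iid inputs are in general suboptimal at low SNR for correlated Rayleigh fading under a peak constraint. These results concern Gaussian fading and do not give the gap for Wiener phase noise.

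Our question comes from Khanzadi, Krishnan, Söder, and Eriksson [11]. They proposed inputs whose amplitudes are dependent within iid blocks of $M$ symbols, and observed numerically that $M=3$ improves on $M=2$ at the lower SNR values. At low SNR, their nonasymptotic upper bound is no better than the AWGN capacity. This leads us to ask: *how large must $M$ be as the SNR decreases, and what does the memory gain?* To our knowledge, neither this question nor the order of the low-SNR gap has been settled.

### Contributions

We derive upper and lower bounds on the gap to the AWGN capacity, under an average-power constraint.

- For $\sigma^{2/3}\ll P\ll\sigma^{-2}$, the gap is asymptotically $\sigma\sqrt{P/2}$, and amplitude memory does not change this leading term (Theorem 8).
- For $P\ll\min\{1,\sigma^{2/3}\}$, an explicit expression gives the gap within an asymptotic factor $1.89$. The factor is one when $\sigma\ge P^{o(1)}$ (Theorem 9). The order of the gap follows for all $P\le1$ and all $\sigma$ (Corollary 10).
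- For a range of block lengths, we find the gap of the best input with iid amplitude blocks (Theorem 11). This gives the block length needed in the wideband limit (Corollary 12). It also shows that, as $P\to0$, memory starts to reduce the leading term of the gap when $\sigma$ falls below about $0.569\log\log(1/P)/\log(1/P)$ (Corollary 13).

We do not determine the exact constant when $P$ lies between a fixed power of $\sigma$ and a constant multiple of $\sigma^{2/3}$.

### Organization of the Paper

Section II gives the model, and Section III decomposes the mutual information. Capacity upper and lower bounds are derived in Sections IV and V, and compared in Section VI. The longer proofs are in the appendices.

### Notation

Logarithms are natural, $z^+=\max\{z,0\}$, and $\mathcal D(\cdot\|\cdot)$ is relative entropy. Limits are taken along arbitrary sequences of the parameters, and $f\sim g$ means $f/g\to1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on quantities declared to be fixed or bounded. Throughout, $\epsilon\in(0,1/2)$, and $K_\epsilon$ is a constant that depends only on $\epsilon$.

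## II. System Model

### A. The channel

We consider

$$y_k=x_ke^{j\phi_k}+w_k,\qquad \phi_{k+1}=\phi_k+\Delta_k, \tag{1}$$

where $\phi_1$ is uniform on $[0,2\pi)$, $w_k\sim\mathcal{CN}(0,1)$, and $\Delta_k\sim\mathcal N(0,\sigma^2)$. These variables are independent of each other and of the input. We write $a_k=|x_k|^2$ and $\bar\sigma=\min\{\sigma,1\}$.

### B. Definition of capacity

The capacity is

$$C=\limsup_{n\to\infty}\frac1n\sup I(\mathbf x;\mathbf y),\qquad\text{subject to }\sum_{k=1}^n\mathbb E[a_k]\le nP .$$

Following [11], we define $C_M$ in the same way, with the amplitudes restricted to form iid blocks of length $M$. The gaps of interest are

$$\Gamma=\log(1+P)-C,\qquad \Gamma_M=\log(1+P)-C_M\ \ge\Gamma. \tag{2}$$

Both are nondecreasing in $\sigma$, because the receiver can add independent phase noise. They differ from $P-C$ and $P-C_M$ by at most $P^2/2$.

### C. Auxiliary functions

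Let $\chi(A)=A-\log(1+A)$ and $\psi(\theta)=-\theta-\log(1-\theta)$. For $A\ge0$ and $0\le\theta<1$,

$$\frac{A^2}{2(1+A)}\le\chi(A)\le\min\Big\{A,\frac{A^2}2\Big\},\qquad \psi(\theta)=\max_{A\ge0}\{\theta A-\chi(A)\}, \tag{3}$$

and the maximizer satisfies $\theta=A/(1+A)$. Our results are expressed through

$$\Psi(t)=\inf_{A>0}\Big\{\frac t{\sqrt{2A}}+\frac{\chi(A)}A\Big\},\qquad t>0. \tag{4}$$

This function is concave, nondecreasing, and at most one. The expression in braces equals $1+\big(t-\sqrt{2/A}\log(1+A)\big)/\sqrt{2A}$. Hence $\Psi(t)=1$ if and only if

$$t\ge t_*=\max_{A>0}\sqrt{2/A}\,\log(1+A)\approx1.138,$$

where the maximum is attained at $A_*\approx3.92$. For $t<t_*$, no $A>A_*$ does better than $A_*$ in (4), so the infimum is attained at some $A(t)\le A_*$. Since $\chi(A)\asymp A^2$ on $(0,A_*]$,

$$A(t)\asymp t^{2/3},\qquad \Psi(t)\asymp\min\{1,t^{2/3}\},\qquad \Psi(t)\sim\tfrac32(t^2/2)^{1/3}\ \text{ as }t\to0. \tag{5}$$

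## III. Mutual Information

Let $F(\mathbf a)$ be the mutual information between $\boldsymbol\phi$ and $\mathbf y$ when a fixed sequence $\mathbf x$ is sent. It depends on $\mathbf x$ only through $\mathbf a$. Let $Q_p=\mathcal{CN}(0,1+p)^{\otimes n}$ for $p\ge0$, and let $f_{\mathbf y}$ be the output density. Since $h(\mathbf y|\mathbf x)=n\log\pi e+\mathbb E[F(\mathbf a)]$, every input satisfies

$$I(\mathbf x;\mathbf y)=n\log(1+p)+\frac{\sum_k\mathbb E[a_k]-np}{1+p}-\mathcal D(f_{\mathbf y}\|Q_p)-\mathbb E[F(\mathbf a)]. \tag{6}$$

The last two terms are the cost of peaky signaling and the cost of learning the phase.

We compare $F$ with linear models. Suppose that a real Gaussian vector $\mathbf U$ with covariance $\Sigma$ is observed as $\sqrt{2a_k}\,U_k$ plus independent $\mathcal N(0,1)$ noise. The information obtained is

$$\tfrac12\log\det\big(I+2\Sigma\operatorname{diag}(\mathbf a)\big)=\tfrac12\sum_{k=1}^n\log(1+2a_km_k), \tag{7}$$

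where $m_k$ is the variance of $U_k$ given the earlier observations. This function is concave and nondecreasing in $\mathbf a$.

We denote (7) by $F_+$ when $\mathbf U$ is a random walk with $U_1\sim\mathcal N(0,1)$ and step variance $\sigma^2$. For $\sigma\le1$, we denote it by $F_-$ when $\mathbf U$ is the centered stationary Gauss–Markov process with variance $1/2$ and innovation variance $s=\sigma^2/(1+\sigma^2)$. In that case,

$$m_1=\tfrac12,\qquad m_{k+1}=s+(1-2s)\frac{m_k}{1+2a_km_k}. \tag{8}$$

**Lemma 1.** For every $\mathbf a$, we have $F(\mathbf a)\le1+F_+(\mathbf a)$. If $\sigma\le1$, then also $F(\mathbf a)\ge F_-(\mathbf a)$.

*Proof:* See Appendix I. ∎

**Lemma 2.** Consider $T$ consecutive symbols with $a_k=A$, the first of which has $m_k=m$. Their contribution to $F_+$ is at most

$$\tfrac12\log(1+2TAm)+(T-1)\,\sigma\sqrt{A/2}.$$

*Proof:* Given the earlier observations, the walk has covariance $m\mathbf 1\mathbf 1^{\mathsf T}+\Sigma_0$ on these symbols, where $\Sigma_0$ belongs to a walk started at zero. We apply $\det(I+X+Y)\le\det(I+X)\det(I+Y)$, valid for positive semidefinite $X,Y$. The rank-one part gives the first term.

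For $\Sigma_0$, the first prediction variance is zero, and the others stay below the positive solution of $m_*=\sigma^2+m_*/(1+2Am_*)$. This solution satisfies $\frac12\log(1+2Am_*)=\operatorname{arsinh}(\sigma\sqrt{A/2})\le\sigma\sqrt{A/2}$. ∎

## IV. Capacity Upper Bounds

### A. A hidden Markov output distribution

We use the duality approach [12], with an auxiliary output whose variance is driven by a hidden chain. Let $\sigma\le1$ and let $d>0$ be real. Let $V_1$ be Gamma distributed with shape $d/2$ and unit scale. Given $V_k=v$, let $V_{k+1}/s$ be noncentral chi-square with $d$ degrees of freedom and noncentrality $(1-2s)v/s$. Then

$$\mathbb E\big[e^{-\lambda V_{k+1}}\,\big|\,V_k=v\big]=(1+2\lambda s)^{-d/2}\exp\Big(-\frac{\lambda(1-2s)v}{1+2\lambda s}\Big),\qquad\lambda\ge0. \tag{9}$$

We write $\Pi u(v)=\mathbb E[u(V_{k+1})|V_k=v]$. This chain satisfies

$$-\log\mathbb E\Big[\exp\Big(-\sum_ka_kV_k\Big)\Big]=d\,F_-(\mathbf a). \tag{10}$$

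Indeed, backward iteration of (9) shows that the left side is proportional to $d$. For $d=1$, the chain is the square of the Gauss–Markov process in Section III, and (10) is a Gaussian integral.

**Lemma 3.** Let $\sigma\le1$ and $p,g\ge0$. Let $\theta$ be a bounded measurable function on $(0,\infty)$ with $\theta(v)\ge g-v$ and $\sup\theta<1/(1+p)$, and put $W=p\theta+\psi((1+p)\theta)$. Suppose that a function $u\ge b>0$ and a real number $\zeta$ satisfy $\mathbb E[u(V_1)]<\infty$ and $e^W\Pi u\le e^\zeta u$. Then every input satisfies

$$\mathcal D(f_{\mathbf y}\|Q_p)+d\,\mathbb E[F(\mathbf a)]\ge g\sum_k\mathbb E[a_k]-n\zeta-\log\frac{\mathbb E[u(V_1)]}b. \tag{11}$$

*Proof:* Let $H(\mathbf y)=\log\mathbb E_V\exp\big(\sum_k\theta(V_k)(|y_k|^2-1)\big)$, and take the auxiliary distribution $e^HQ_p/Z$. Its normalizing constant is

$$Z=\mathbb E\big[e^{\sum_kW(V_k)}\big]\le b^{-1}\mathbb E\big[e^{\sum_kW(V_k)}u(V_{n+1})\big]\le b^{-1}e^{n\zeta}\,\mathbb E[u(V_1)].$$

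Nonnegativity of relative entropy gives $\mathcal D(f_{\mathbf y}\|Q_p)\ge\mathbb E[H(\mathbf y)]-\log Z$. Moreover,

$$\mathbb E[H(\mathbf y)|\mathbf x]\ge\log\mathbb E_V\,e^{\sum_k\theta(V_k)a_k}\ge g\sum_ka_k-dF_-(\mathbf a).$$

Here, the first step is Jensen's inequality, since $H$ is convex in $(|y_k|^2)_k$. The second uses $\theta(v)\ge g-v$ and (10). Lemma 1 completes the proof. ∎

### B. Arbitrary inputs

The choice $d=1$ and $p=P$ gives the following bound.

**Proposition 4.** If $\sigma(1+P)^2P^{-3/2}\to0$, then $\Gamma\ge(1-o(1))\,\sigma\sqrt{P/2}$.

*Proof:* See Appendix II. ∎

At lower SNR, we take $p=0$ and a larger $d$. Near the origin, $V_k$ then behaves like the squared norm of a transient $d$-dimensional walk. A small reward $W$ near the origin is therefore rarely collected, and $\zeta$ is very small.

**Proposition 5.** For every $\epsilon$ there is $\sigma_\epsilon>0$ with the following property. If $d\ge6$, $\sigma\le\sigma_\epsilon$, and $(d-2)\sigma\le2$, then for every $P>0$,

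$$P-C\ge\gamma\Big(P-d^2\sigma^{2/3}(K_\epsilon\gamma)^{(1-\epsilon)d/2}\Big),\qquad \gamma=(1-\epsilon)\frac{\Psi((d-2)\sigma)}d. \tag{12}$$

*Proof:* See Appendix III. ∎

### C. Inputs with iid amplitude blocks

Define

$$B(E)=\tfrac12\log\big(1+\min\{E,\ \sigma^2E^2/P\}\big). \tag{13}$$

This is, up to a constant, the cost of reacquiring the phase for a burst of energy $E$, when such bursts are $E/P$ symbols apart. For $P\sqrt M<1$, define $\ell$ and $E_M$ by

$$\ell=\log\frac1{P\sqrt M},\qquad M\chi(E_M/M)=\ell .$$

For $\ell\ge1$, (3) gives

$$\max\{\ell,\sqrt{2M\ell}\}\le E_M\le2\ell+\sqrt{2M\ell}\le4\ell\sqrt M. \tag{14}$$

Energy in excess of $E_M$ in one block is charged to the relative entropy in (6). The remaining energy is charged for phase acquisition.

**Proposition 6.** Fix $\epsilon$. As $\ell\to\infty$, uniformly in $\sigma$ and in $E\ge(1+\epsilon)E_M$,

$$P-C_M\ge\frac PE\Big(\min\big\{\ell,\ (1-2\epsilon)(B(E)-K_\epsilon)\big\}-o(1)\Big). \tag{15}$$

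*Proof:* See Appendix IV. ∎

## V. Burst Inputs and the Capacity Lower Bound

For iid $\mathcal{CN}(0,P)$ symbols, the relative entropy in (6) vanishes at $p=P$. Lemma 1, the concavity of $F_+$, and Lemma 2 then give, for all $P$, $\sigma$, and $M$,

$$\Gamma\le\Gamma_M\le\sigma\sqrt{P/2}. \tag{16}$$

At lower SNR it is better to concentrate the energy. Fix a block length $T$ and a level $A\ge2P$, and let $E=TA$. A *burst* is a $\mathcal{CN}(0,A)^{\otimes T}$ vector conditioned on $(1-\epsilon)E\le\|\mathbf x\|^2\le E$. Let $\bar E$ be its mean energy. Each block independently carries a burst with probability $\delta=TP/\bar E\le2P/A$, and is silent otherwise. This input is circularly symmetric and has power $P$.

**Proposition 7.** If $A\ge2P$ and $T\chi(A)\le(1-\epsilon)\log(A/P)$, then

$$P-C_T\le\frac P{(1-\epsilon)E}\Big(B(E)+(T-1)\,\sigma\sqrt{A/2}+K_\epsilon\Big). \tag{17}$$

*Proof:* We use (6) with $p=0$. The expected number of bursts per symbol is at most $P/((1-\epsilon)E)$, so it suffices to bound both costs per burst.

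We start with the relative entropy. By circular symmetry, $\mathbf y$ has the law of $\mathbf x+\mathbf w$, and its blocks are independent. Let $\Lambda$ be the likelihood ratio of a burst against silence. Silent blocks contribute at most zero by Jensen's inequality. Hence the relative entropy per block is at most $\delta\,\mathbb E[\log(1+\delta\Lambda)\mid\text{burst}]$.

The conditioning event in the definition of a burst has positive probability for each $T$, and this probability tends to $1/2$ as $T\to\infty$. It is therefore at least some $c_\epsilon>0$, and

$$\Lambda\le c_\epsilon^{-1}e^{\xi},\qquad \xi=\frac A{1+A}\|\mathbf y\|^2-T\log(1+A).$$

Put $\ell_0=\log(A/P)$. Given a burst $\mathbf x$, the variable $\xi$ has mean $\bar\xi\le T\chi(A)\le(1-\epsilon)\ell_0$. Its variance is at most $2TA^2/(1+A)\le4\ell_0$, by (3). Since

$$\log(1+\delta\Lambda)\le\log(1+2/c_\epsilon)+(\xi-\ell_0)^+,\qquad(\xi-\ell_0)^+\le\frac{(\xi-\bar\xi)^2}{4\epsilon\ell_0},$$

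the relative entropy is at most $K_\epsilon$ per burst.

We next bound $\mathbb E[F]$ in two ways. Each symbol of a burst has mean energy at most $A$, so concavity allows us to put $a_k=A$ within bursts when bounding $\mathbb E[F_+]$.

First, $F$ is subadditive over blocks, because the outputs are independent given $\mathbf x$ and $\boldsymbol\phi$. Applying Lemmas 1 and 2 to each burst separately gives the cost $1+\frac12\log(1+2E)+(T-1)\sigma\sqrt{A/2}$.

Second, we apply Lemma 1 to the whole sequence. Suppose that a burst starts $r$ symbols after the start of the previous one. Averaging the linear observations of the previous burst shows that $m\le1/(2E)+\sigma^2r$. The mean of $r$ is at most $T/\delta\le E/P$. Lemma 2 and Jensen's inequality give the cost $\frac12\log(2+2\sigma^2E^2/P)+(T-1)\sigma\sqrt{A/2}$. The first burst contributes only $O(\log n)$.

The smaller of the two costs gives (17). ∎

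## VI. Comparison of the Bounds

### A. The gap to the AWGN capacity

Proposition 4 and (16) give the first result.

**Theorem 8.** If $\sigma(1+P)^2P^{-3/2}\to0$, then $\Gamma\sim\Gamma_M\sim\sigma\sqrt{P/2}$ for any choice of $M$.

We also record a consequence. For each fixed $K$,

$$\Gamma\gtrsim\bar\sigma\sqrt P\qquad\text{if }P\le1\text{ and }\bar\sigma\le KP^{3/2}. \tag{18}$$

To see this, reduce $\sigma$ to $c\bar\sigma$, with $c=c(K)$ so small that the $o(1)$ term in Proposition 4 is below $1/2$.

For $P<\bar\sigma^{2/3}e^{-2}$, define

$$L=\log\frac{\bar\sigma^{2/3}}P,\qquad N=L+\Big(\frac L{\sigma^2}\Big)^{1/3},\qquad \eta=\frac12\min\Big\{1,\frac{\log N}L\Big\},\qquad d_0=\max\Big\{6,\frac1\eta\Big\}.$$

**Theorem 9.** If $P/\bar\sigma^{2/3}\to0$, then

$$(1-o(1))\,\frac{\Psi((d_0-2)\sigma)}{d_0}\ \le\ \frac\Gamma P\ \le\ (1+o(1))\,\eta\,\Psi\Big(\frac\sigma\eta\Big). \tag{19}$$

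The ratio of the two sides is at most $(27/4)^{1/3}+o(1)$, where $(27/4)^{1/3}<1.89$. If also $\log(1/\bar\sigma)=o(\log(1/P))$, then

$$\Gamma\sim P\,\eta\,\Psi(\sigma/\eta). \tag{20}$$

The upper bound in (19) also holds for $\Gamma_M$, with $M=1$ when $\sigma\ge t_*\eta$, and with a suitable $M\asymp L(\eta/\sigma)^{4/3}$ otherwise.

*Proof:* We have $L\to\infty$ and $\eta L\to\infty$. By (5), both sides of (19) are $\gtrsim\eta\bar\sigma^{2/3}=\eta e^LP$, which is much larger than $P$. We may therefore replace $\Gamma$ by $P-C$. In both bounds we fix $\epsilon$ and let it tend to zero at the end.

*Upper bound.* If $\sigma\ge t_*\eta$, apply Proposition 7 with $T=1$ and $A=(1-\epsilon)L$. The bracket in (17) is at most $\frac12\log L+O(1)\le(1+o(1))\eta L$. This is the claim, since $\Psi(\sigma/\eta)=1$.

Otherwise $\sigma<1$, and we take

$$A=A(\sigma/\eta)\asymp(\sigma/\eta)^{2/3},\qquad T=\lfloor(1-2\epsilon)L/\chi(A)\rfloor .$$

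Then $T\to\infty$ and $\log(A/P)\ge L-O(1)$, so Proposition 7 applies. Moreover,

$$E\asymp L/A\asymp(L/\sigma^2)^{1/3}(\eta L)^{2/3}\le N(\log N)^{2/3},\qquad \sigma^2E^2/P\lesssim L^2e^L .$$

Hence $B(E)+K_\epsilon\le(1+o(1))\eta L$, and (17) gives

$$\frac{P-C_T}P\le\frac{1+o(1)}{(1-\epsilon)(1-2\epsilon)}\Big(\eta\frac{\chi(A)}A+\frac\sigma{\sqrt{2A}}\Big).$$

The last bracket equals $\eta\Psi(\sigma/\eta)$.

*Lower bound.* Take $d=d_0(1+\epsilon)/(1-\epsilon)$, and reduce $\sigma$ to $\sigma'=\min\{\sigma,2/(d-2)\}\le\bar\sigma$. Since $2>t_*$, this does not change $\Psi((d-2)\sigma)$. Also $\sigma'\to0$: either $\sigma\le1/L$, or $N\le2L$ and $\sigma'\le3\eta\le3\log(2L)/(2L)$. Thus Proposition 5 applies, with

$$\gamma\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\frac{\Psi((d_0-2)\sigma)}{d_0}.$$

It remains to show that the subtracted term in (12) is $o(P)$. By (5), $\gamma\lesssim\min\{\eta,(\sigma^2\eta)^{1/3}\}$, so $\gamma N\lesssim\eta L+(\eta L)^{1/3}\lesssim\log N$. The subtracted term, divided by $P$, is therefore at most

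$$d^2\exp\Big(L-(1+\epsilon-o(1))\tfrac{d_0}2\log N\Big).$$

This tends to zero because $\frac{d_0}2\log N\ge L$ and $d=O(L)$.

*Ratio of the bounds.* It suffices to consider subsequences on which $\eta$ converges. If $\eta\to0$, concavity gives $\Psi((1-2\eta)\sigma/\eta)\ge(1-2\eta)\Psi(\sigma/\eta)$, so the ratio tends to one. This covers (20). If $\eta$ has a positive limit, then $\log N\ge2\eta L$ forces $\sigma\to0$. By (5), the ratio is then asymptotic to $\big(\eta d_0^3/(d_0-2)^2\big)^{1/3}\le(27/4)^{1/3}$. ∎

**Corollary 10.** For all $0<P\le1$ and $\sigma>0$, with absolute constants,

$$\Gamma\asymp\begin{cases}\bar\sigma\sqrt P,& P\ge\bar\sigma^{2/3}e^{-2},\\[2pt] P\min\{\eta,(\sigma^2\eta)^{1/3}\},& P<\bar\sigma^{2/3}e^{-2}.\end{cases}$$

*Proof:* Theorem 9 and (5) give the claim when $L$ exceeds an absolute constant $L_0>2$. For $P\ge\bar\sigma^{2/3}e^{-L_0}$, the bounds (16), (18), and $\Gamma\le P$ give $\Gamma\asymp\bar\sigma\sqrt P$. For $2<L\le L_0$, both expressions are of order $P^2$. ∎

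### B. The effect of the block length

**Theorem 11.** Suppose that $P\sqrt M\to0$, and write $B_M=B(E_M)$.

(a) Let $B_M\to\infty$, and assume that $M$ is bounded or that $\sigma^2ME_M=o(B_M^2)$. Then $\Gamma_M\sim PB_M/E_M$.

(b) If $B_M$ is bounded, then $\Gamma_M\asymp\sigma\sqrt P$.

*Proof:* (a) By (14), $PE_M\le4\ell e^{-\ell}\to0$, so we may replace $\Gamma_M$ by $P-C_M$.

We claim that eventually $B_M\le\ell$. For bounded $M$, this follows from (14). In the other case, $\sigma^2E_M^2/P\le B_M^2E_M/(MP)\le4\ell e^\ell B_M^2$, so $2B_M\le\ell+O(\log\ell)+2\log B_M$. Proposition 6 with $E=(1+\epsilon)E_M$ now gives the lower bound.

For the upper bound we use Proposition 7. For bounded $M$, we have $E_M\sim\ell$, and we take $T=1$ and $A=(1-\epsilon)\ell$. In the other case we take $T=M$ and $A=(1-\epsilon)E_M/M$. Then $M\chi(A)\le(1-\epsilon)\ell$ by convexity, and $\log(A/P)\ge\ell$ by (14). The middle term in (17) is at most $\sigma\sqrt{ME_M}=o(B_M)$. Letting $\epsilon\to0$ proves (a).

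(b) Since $E_M\to\infty$, the quantity $\sigma E_M/\sqrt P$ is bounded. Apply Proposition 6 with $\epsilon=1/4$ and $E=K\sqrt P/\sigma$. For a large constant $K$, we have $E\ge2E_M$ and, eventually, $B(E)=\frac12\log(1+K^2)\ge K_{1/4}+2$. Thus $P-C_M\ge(1-o(1))\sigma\sqrt P/K$. This gives the lower bound when $P^2\le\sigma\sqrt P/K$, and (18) gives it otherwise. The upper bound is (16). ∎

In particular, if $M$ is fixed, $P\to0$, and $P=O(\sigma^2)$, then $E_M\sim\log(1/P)$ and

$$\Gamma_M\sim P\,\frac{\log\log(1/P)}{2\log(1/P)}. \tag{21}$$

For a given oscillator and received power, both $P$ and $\sigma^2$ are proportional to the symbol interval. Raising the symbol rate therefore leads to the following limit.

**Corollary 12.** Let $P\to0$ with $\sigma^2/P$ fixed. Then

$$\tfrac12-o(1)\ \le\ \frac\Gamma{P\sigma^{2/3}}\ \le\ \tfrac34+o(1). \tag{22}$$

The upper bound holds for $\Gamma_M$ with a suitable $M\asymp\sigma^{-4/3}\log(1/\sigma)$. If $M=o(\sigma^{-4/3}\log(1/\sigma))$, then $\Gamma_M/\Gamma\to\infty$.

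*Proof:* Here $L\sim\frac43\log(1/\sigma)$ and $\log N\sim\frac23\log(1/\sigma)$, so $\eta\to1/4$ and $d_0=6$. Theorem 9 and (5) give the first two claims.

For the last claim, $\ell\asymp\log(1/\sigma)$, and eventually $B_M=\frac12\log(1+E_M)$. If $M\le1/\sigma$, then $E_M\le4\ell\sigma^{-1/2}$. If $M>1/\sigma$, then $E_M\asymp\sqrt{M\ell}$ and $B_M\asymp\ell$. In both cases, $\sigma^2ME_M=o(B_M^2)$ and $\sigma^{2/3}=o(B_M/E_M)$. Theorem 11(a) completes the proof. ∎

Thus the relative gap decays as the inverse cube root of the symbol rate, whereas for fixed $M$ it decays only logarithmically, by (21). The required block length is much shorter than the coherence time $\sigma^{-2}$.

The requirement that the blocks be identically distributed matters here. Deterministic time sharing between silence and long runs of Gaussian symbols already gives the order in (22), with the constant $\frac32\,2^{-1/3}\approx1.19$, by (16). Placing the bursts at random reduces this constant by the factor $\eta^{1/3}$, because their positions carry information.

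Finally, we locate the onset of the gain from memory.

**Corollary 13.** Fix $M$ and $\tau>0$. Let $P\to0$ with $\sigma=\tau\log\log(1/P)/\log(1/P)$. Then $\Gamma/\Gamma_M\to\Psi(2\tau)$. This limit equals one if and only if $\tau\ge t_*/2\approx0.569$.

*Proof:* Here $N\sim L\sim\log(1/P)$, so $\sigma/\eta\to2\tau$. Divide (20) by (21). ∎

## VII. Conclusion

We determined the order of the gap between the Wiener phase-noise capacity and the AWGN capacity for all $P\le1$ and all innovation variances. For $\sigma^{2/3}\ll P\ll\sigma^{-2}$, amplitude memory leaves the leading term of the gap unchanged. At lower SNR it can change the order of the gap, and in the wideband limit the block length of [11] must grow like $\sigma^{-4/3}\log(1/\sigma)$. For the value $\sigma^2=10^{-3}$ used in [11], the two transition scales are $-10$ dB and $30$ dB. The exact constant in (22), and the shape of the transition at $P\asymp\sigma^{2/3}$, remain open.

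## Appendix I: Proof of Lemma 1

*Upper bound.* Modulo $2\pi$, write $\phi_k=\Theta+U_k$, where $\Theta$ is uniform and $\mathbf U$ is the independent random walk that defines $F_+$. Then

$$F\le I(\Theta;\phi_1\bmod2\pi)+I(\mathbf U;\mathbf y|\Theta).$$

The wrapped standard normal density is below $0.4$, so the first term is at most $\log(0.8\pi)<1$.

For the second term we follow Efroimovich [13]. A smooth density with Fisher information matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})$ [14]. The posterior of $\mathbf U$ has mean Fisher information matrix $\Sigma^{-1}+2\operatorname{diag}(\mathbf a)$. Concavity of $\log\det$ gives $I(\mathbf U;\mathbf y|\Theta)\le F_+$.

*Lower bound.* As in [6], we combine the I-MMSE relation with a Fisher information recursion. Here the recursion is run on the circle, for arbitrary amplitudes. All conditional densities below are smooth and positive.

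Consider a density on the circle with score $G$ and Fisher information $J$. Rotate it so that $\mathbb E[e^{j\phi}]=\rho\ge0$. Integration by parts gives $\rho=-\mathbb E[G\sin\phi]$, and hence $\rho^2\le J(1-\rho^2)$. This is Breitenberger's uncertainty relation [15], which we use in the form

$$\operatorname{Var}(e^{j\phi})=1-\rho^2\ge1/(1+J). \tag{23}$$

Let $J_k$ be the mean Fisher information of $\phi_k$ given $y_1^{k-1}$, so that $J_1=0$. A further observation $\sqrt z\,e^{j\phi_k}+w$ adds an independent $\mathcal N(0,2z)$ term to the score, and so adds $2z$ to $J_k$. The derivative in $z$ of the information carried by this observation is the minimum mean-square error of $e^{j\phi_k}$ [16]. By (23) and Jensen's inequality,

$$I(\phi_k;y_k|y_1^{k-1})\ge\int_0^{a_k}\frac{dz}{1+J_k+2z}=\tfrac12\log(1+2a_k\mu_k),\qquad\mu_k=\frac1{1+J_k}. \tag{24}$$

Put $J'=J_k+2a_k$, and let $G$ be the score of $\phi_k$ given $y_1^k$. For every real $\lambda$, the score of $\phi_{k+1}$ given $y_1^k$ is the conditional mean of $\lambda G-(1-\lambda)\Delta_k/\sigma^2$ given $(\phi_{k+1}\bmod 2\pi,y_1^k)$. Minimizing the second moment over $\lambda$, as in the proof of Stam's inequality [14], gives $J_{k+1}\le J'/(1+\sigma^2J')$. With $q=1/(1+J')=\mu_k/(1+2a_k\mu_k)$, this becomes

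$$\mu_{k+1}\ge q+\frac{\sigma^2(1-q)^2}{1+\sigma^2(1-q)}\ge s+(1-2s)q .$$

Since $\mu_1=1$ and $s\le1/2$, induction with (8) gives $\mu_k\ge m_k$. Summing (24) over $k$ gives $F\ge F_-$. ∎

## Appendix II: Proof of Proposition 4

We apply Lemma 3 with $d=1$, $p=P$, $g=0$, and

$$\theta(v)=-\min\{v,v_0\},\qquad v_0=2\epsilon P/(1+P)^2 .$$

Since $\psi(-z)\le z^2/2$ for $z\ge0$, we have $W(v)\le-P'\min\{v,v_0\}$, where $P'=(1-\epsilon)P$.

Define $\lambda>0$ by $2s\lambda(\lambda+1)=P'$, and put $\kappa=s\lambda$. The hypothesis implies that $\sigma$, $\sigma\sqrt P$, and $\sigma/\sqrt P$ tend to zero. It follows that

$$\kappa\sim\sigma\sqrt{P'/2}\to0,\qquad 2\kappa\le P'/\lambda\sim2\kappa,\qquad P'v_0/\kappa\to\infty .$$

Take $f(v)=e^{-\lambda v}$ and $u=\epsilon+f$, and put $c=(1+2\kappa)^{-1/2}$. By (9), $\Pi f\le c\,e^{P'v}f$. We bound the ratio $e^W\Pi u/u$ in three cases.

1. If $v\le v_0$ and $v\ge1/\lambda$, then $e^W\Pi u\le cf+\epsilon e^{-2\kappa}$. The ratio is at most $c$.
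2. If $v\le v_0$ and $v<1/\lambda$, then $e^W\Pi u\le cf+\epsilon$ and $f\ge1/e$. The ratio is at most $1-(1-c)/(1+e\epsilon)$.
3. If $v>v_0$, then $\Pi f-f\le P'v\,e^{-(\lambda-P')v}\le P'/(\lambda-P')=O(\kappa)$. The ratio is at most $e^{-P'v_0}(1+O(\kappa/\epsilon))$, which is eventually below $c$.

Lemma 3 therefore holds with $\zeta=-(1-o(1))\kappa/(1+e\epsilon)$. By (6) with $p=P$, we obtain $\Gamma\ge-\zeta$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix III: Proof of Proposition 5

We first show that, for $0<r<d/2-1$,

$$\mathbb E\big[V_{k+1}^{-r}\,\big|\,V_k=v\big]\le\big((1-2s)v+s(d-2-2r)\big)^{-r}. \tag{25}$$

Write $z^{-r}=c_r\int_0^\infty\lambda^{r-1}e^{-\lambda z}\,d\lambda$, use (9), and substitute $\mu=\lambda/(1+2\lambda s)$. The left side of (25) becomes

$$c_r\int_0^{1/(2s)}\mu^{r-1}(1-2s\mu)^{d/2-r-1}e^{-\mu(1-2s)v}\,d\mu .$$

The inequality $1-2s\mu\le e^{-2s\mu}$ gives (25).

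Now put

$$\alpha=\frac{d-2}4,\qquad\beta=2(1-\epsilon)\alpha,\qquad t=4\alpha\sigma\le2,\qquad g=(1-\epsilon)\Psi(t)=d\gamma .$$

Then $\beta>\alpha\ge d/6\ge1$, and $g\asymp t^{2/3}$ by (5). We apply Lemma 3 with $p=0$, $\theta(v)=(g-v)^+$, and

$$u=b+f,\qquad f(v)=\min\{(g/v)^\alpha,(g/v)^\beta\}.$$

Here $b>0$ depends only on $\epsilon$, and is chosen so that

$$b(e^z-1)\le1-e^{-\epsilon z}\qquad\text{for }0\le z\le\psi(1-\epsilon). \tag{26}$$

The power $v^{-\alpha}$ corresponds to the function $|x|^{-(d-2)/2}$ in the classical proof of Hardy's inequality [17]. Since $\alpha<d/2$, the mean $\mathbb E[u(V_1)]$ is finite.

*The range $v\le g$.* By (4), every $A>0$ satisfies

$$(\Psi(t)-v)A-\chi(A)\le t\sqrt{A/2}-vA\le\frac{t^2}{8v}=\frac{2\alpha^2\sigma^2}v .$$

By (3), the same bound holds for $\psi(\Psi(t)-v)$. Since $g-v\le(1-\epsilon)(\Psi(t)-v)$, convexity gives

$$W(v)=\psi(g-v)\le(1-\epsilon)\frac{2\alpha^2\sigma^2}v. \tag{27}$$

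In this range, $f(v)=(g/v)^\alpha\ge1$. From (25) with $r=\alpha$, followed by (27),

$$\log\frac f{\Pi f}\ge\alpha\log\Big(1+\frac{2s(\alpha-v)}v\Big)\ge\alpha\log\Big(1+\frac{1-g/\alpha}{(1+\sigma^2)(1-\epsilon)}\,\frac W\alpha\Big).$$

We have $g/\alpha\lesssim\sigma^{2/3}$ and $W\le\psi(g)\le g/\epsilon$. Thus $g/\alpha$ and $W/\alpha$ tend to zero with $\sigma$, uniformly in $d$. Since $1/(1-\epsilon)>1+\epsilon$, the right side is at least $(1+\epsilon)W$ when $\sigma\le\sigma_\epsilon$. By (26),

$$e^W\Pi u\le be^W+fe^{-\epsilon W}\le u .$$

*The range $v>g$.* Here $W=0$ and $f(v)=(g/v)^\beta$. From (25) with $r=\beta$,

$$\Pi f(v)\le g^\beta\big(v+2s(2\epsilon\alpha-v)\big)^{-\beta}.$$

This is at most $f(v)$ when $v\le2\epsilon\alpha$. For larger $v$,

$$\Pi f-f\le\big((1-2s)^{-\beta}-1\big)\Big(\frac g{2\epsilon\alpha}\Big)^\beta\lesssim g^3\Big(\frac{3\gamma}\epsilon\Big)^\beta,$$

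where we used $\beta s\le t^2/8\le1/2$ and $t^2\asymp g^3$.

Since $u\ge b$, Lemma 3 holds with $\zeta=K_\epsilon g^3(3\gamma/\epsilon)^\beta$. Relative entropy is nonnegative, so dividing (11) by $d$ gives

$$\mathcal D(f_{\mathbf y}\|Q_0)+\mathbb E[F]\ge\gamma\sum_k\mathbb E[a_k]-n\zeta/d-O(1)\qquad\text{as }n\to\infty.$$

As $\gamma<1$, (6) and the power constraint give $P-C\ge\gamma P-\zeta/d$. Finally, $g^3/d=\gamma g^2$ and $g^2=gd\gamma\lesssim d^2\sigma^{2/3}\gamma$. After enlarging $K_\epsilon$,

$$\zeta/d\le\gamma\,d^2\sigma^{2/3}(K_\epsilon\gamma)^{\beta+1}.$$

For small $\sigma_\epsilon$ we have $K_\epsilon\gamma\le1$. Since $\beta+1\ge(1-\epsilon)d/2$, this proves (12). ∎

## Appendix IV: Proof of Proposition 6

We may assume $\sigma\le1$, since replacing $\sigma$ by $\bar\sigma$ leaves $B(E)$ unchanged. Let $S$ be the input energy of one block, so that $\mathbb E[S]\le MP$.

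*The relative entropy.* Put $\theta=E_M/(M+E_M)$. By (3), $M\psi(\theta)=\theta E_M-\ell$, and in particular $\theta\ge\ell/E$. For an output block $\tilde{\mathbf y}$, define

$$H(\tilde{\mathbf y})=\log\big(1+e^{\theta(\|\tilde{\mathbf y}\|^2-M-E)}\big).$$

Jensen's inequality gives $\mathbb E[H]\ge\theta\,\mathbb E[(S-E)^+]$. Under $Q_0$, we have $\log\mathbb E[e^H]\le e^{M\psi(\theta)-\theta E}$. Writing $E=zE_M$ and using (14),

$$\frac1M e^{M\psi(\theta)-\theta E}\le\frac P{\sqrt M}e^{-(z-1)\ell}\le\frac PE\,4z\ell\,e^{-(z-1)\ell}=o(P/E),$$

uniformly in $z\ge1+\epsilon$. Tilting $Q_0$ by $e^H$ in every block, as in the proof of Lemma 3, gives

$$\frac1n\mathcal D(f_{\mathbf y}\|Q_0)\ge\frac\ell E\,\frac{\mathbb E[(S-E)^+]}M-o(P/E). \tag{28}$$

*The phase cost.* Independently in each block, rescale $\mathbf a$ to have energy $E$ with probability $\min\{1,S/E\}$, and set it to zero otherwise. The resulting sequence $\mathbf a'$ satisfies $\mathbb E[\mathbf a'|\mathbf a]\le\mathbf a$. Lemma 1, monotonicity, and concavity give $\mathbb E[F(\mathbf a)]\ge\mathbb E[F_-(\mathbf a')]$. The blocks of $\mathbf a'$ are independently active with probability

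$$\delta=\mathbb E[\min\{S,E\}]/E\le MP/E=o(1).$$

Let $r=\lceil\epsilon E/(MP)\rceil$. Any block after the first $r$ is preceded by $r$ silent blocks with probability at least $1-r\delta\ge1-2\epsilon$. In that event, (8) and $2s\ge\sigma^2$ show that it starts with prediction variance

$$m\ge\tfrac12\big(1-(1-2s)^{rM}\big)\ge\tfrac\epsilon4\min\{1,\sigma^2E/P\}.$$

Since $m_k\le1/2$, (8) also gives $1/m_{k+1}\le1/m_k+2a'_k$. Within the block, put $z_k=1/m+2\sum_{i<k}a'_i$. Then $1+2a_k'm_k\ge z_{k+1}/z_k$. By telescoping, such a block, if active, contributes at least $\frac12\log(1+2Em)\ge B(E)-K_\epsilon$ to (7). Therefore, up to a term that vanishes as $n\to\infty$,

$$\frac1n\mathbb E[F]\ge\frac{(1-2\epsilon)(B(E)-K_\epsilon)}E\,\frac{\mathbb E[\min\{S,E\}]}M. \tag{29}$$

Let $\omega$ be the minimum in (15) divided by $E$, so that $\omega\le1$. Since $(S-E)^++\min\{S,E\}=S$, substituting (28) and (29) in (6) bounds the rate by $(1-\omega)\mathbb E[S]/M+o(P/E)$. This is at most $(1-\omega)P+o(P/E)$, which proves (15). ∎
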